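# Instance-Optimal Classification with Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mistake bounds for drifting linear classifiers are stated in terms of a chosen measure of drift, such as path length, squared drift, or the number of recurring targets. The bounds are incomparable, and the algorithms are often tuned to the amount of drift. We show that neither the measure nor the amount has to be chosen. On every target path, one algorithm competes with the optimal learner that is given bounds on all pairwise distances along that path. In every dimension $d\ge2$, allowing a constant factor in the margin, the price of this adaptivity is exactly one logarithm. In the dimension-free setting we attain the optimum with leading constant $1+\delta$, plus a term nearly linear in the number of moves of the target, and we express the optimum through effective resistances. A selective sampling version keeps this guarantee in expectation. These algorithms are not efficient. For squared drift we also give an efficient parameter-free Perceptron, and determine the minimax number of mistakes: with quadratic variation $W$ and margin $\gamma$ it is asymptotic to $\pi^{-2}(W/\gamma^2)\ln^2(W/\gamma^2)$.

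## 1 Introduction

In online binary classification a learner labels a stream of instances one at a time, and is charged for each wrong label. If a fixed vector of norm $B$ separates the stream with margin $\gamma$, the Perceptron errs at most $B^2/\gamma^2$ times. It does so without knowing $B$, and in high dimension no deterministic algorithm does better.

When the target moves there are many such statements, one for each way of measuring the movement. Herbster and Warmuth [12], Kivinen et al. [17] and Cavallanti et al. [4] use the path length. Moroshko and Crammer [19] use the sum of squared steps between updates. Bousquet and Warmuth [3] and Herbster et al. [10] charge less for targets that return to a small pool. Each measure suits some paths and is very pessimistic on others.

Moroshko and Crammer, who also treat selective sampling, observe that their bound and that of [4] cannot be compared in general. They close by asking for algorithms that detect the level of drift or are invariant to it. For a fixed measure, much is now known about this question. Dynamic regret can be made adaptive to path length [21], and reductions to static regret yield several other measures, including a smoothed squared path length [14, 15, 22]. In these reductions the designer selects the measure, by selecting a dictionary, a norm or a kernel.

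We ask for invariance to the measure itself. Our benchmark for a path $u$ is the best learner that is told that the target moves no more than $u$ does, between any two times. The optimal mistake bound $M_\gamma(u)$ of this learner is at most every valid bound stated in terms of a monotone measure of drift, including bounds that require tuning. We prove three results.

1. A parameter-free algorithm makes at most $(1+\delta)M_\gamma(u)+O(\delta^{-2}N\ln(2N/\delta))$ mistakes, where $N$ counts the moves of $u$ at a resolution of order $\delta\gamma$ (Theorem 2). The bound extends to noisy labels and to selective sampling.
2. In every dimension $d\ge 2$, the best competitive ratio against the benchmark with margin $c\gamma$ is logarithmic in the benchmark (Theorem 4).
3. Squared drift costs exactly a factor $\pi^{-2}\ln^2$ more than the stationary bound suggests, and an efficient algorithm attains this (Theorem 5).

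| Measure of drift | Earlier bounds | This work |
|---|---|---|
| Path length | [4, 12, 17, 21] | exact leading constant |
| Squared drift | [14, 19] | exact logarithms and constant |
| Recurrence | finite pools [3, 10] | arbitrary paths |
| All monotone measures at once | none known to us | optimal ratio |

*Table 1: Guarantees for drifting comparators.*

The main step is a duality. A graph on the positions of the target defines a linear classifier, and the best bound over all graphs equals, up to rounding, the number of mistakes that an adversary can force. Spectral sparsification [2] then shows that a nearly optimal graph has a short description, so it is cheap to guess.

Several ingredients are borrowed. Bounds of the form resistance times energy are due to Herbster and Pontil [11], and graph kernels for related linear tasks were analyzed by Cavallanti et al. [5]. Mixing exponentially many copies of an online algorithm is used for pools in [10]. A similar duality between edge weights and embeddings appears in [20]. Our query rule adapts that of Cesa-Bianchi et al. [6]. Up to logarithmic factors, the upper bound of Theorem 5 is within reach of the methods of [14, 15]. What is new there is the matching lower bound and the constant.

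## 2 Problem setting

Let $H_d=\mathbb R^d$ and $H_\infty=\ell_2$. The latter contains every $H_d$ and covers kernel methods. On round $t$ the learner receives $x_t\in H_d$ with $\|x_t\|\le1$ and predicts a label $y_t\in\{-1,+1\}$. In the supervised setting it then sees $y_t$. In selective sampling it sees $y_t$ only if it asks. In both settings $m$ counts all mistakes. The letters $c,C$ denote positive absolute constants.

A *path* is a finite sequence $u=(u_1,\dots,u_T)$ in $H_d$, with the convention $u_0=0$. Its hinge loss is
$$L_\gamma(u)=\sum_t\big(\gamma-y_t\langle u_t,x_t\rangle\big)_+ ,$$
and it *$\gamma$-separates* the examples if this loss is zero. Its radius, length and quadratic variation are
$$B=\max_t\|u_t\|,\qquad P=\sum_{t=2}^T\|u_t-u_{t-1}\|,\qquad W=\max_{0=t_0<\dots<t_n}\ \sum_{k=1}^n\|u_{t_k}-u_{t_{k-1}}\|^2 .$$
The squared drift $V_m$ of [19] is computed along the update rounds of the algorithm. The quantity $W$ is its worst case over the choice of these rounds, with the initial squared norm included.

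**Definition 1.** A path $v=(v_1,\dots,v_n)$ *drifts no more than* $u$, written $v\preceq u$, if there are indices $0=\tau(0)<\tau(1)\le\dots\le\tau(n)\le T$ such that
$$\|v_s-v_t\|\le\|u_{\tau(s)}-u_{\tau(t)}\|\qquad(0\le s,t\le n).$$
The *benchmark* $M^d_\gamma(u)$ is the least number of mistakes that a deterministic supervised algorithm can guarantee on all sequences in $H_d$ that are $\gamma$-separated by some $v\preceq u$ in $H_d$. We write $M_\gamma=M_\gamma^\infty$.

The relation $\preceq$ is transitive, and the benchmark is nonincreasing in $\gamma$. Call a measure of drift $\Phi$, possibly vector valued, *monotone* if $v\preceq u$ implies $\Phi(v)\le\Phi(u)$. Examples are $B$, $P$, $W$, every $p$-variation, the number of switches, and the number of distinct targets. Suppose that an algorithm tuned to $\gamma$ and to a budget $b$ makes at most $F(b,\gamma)$ mistakes whenever the separating path has $\Phi\le b$. Then, by definition,
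$$M^d_\gamma(u)\le F(\Phi(u),\gamma).\tag{1}$$
An algorithm that competes with the benchmark therefore competes with all such bounds.

The *anchors* of $u$ at resolution $\varepsilon$ are defined greedily. Put $t_1=1$, and let $t_{i+1}$ be the first $t>t_i$ with $\|u_t-u_{t_i}\|>\varepsilon$. The anchors are $z_i=u_{t_i}$ for $i=1,\dots,N$, where $N=N_\varepsilon(u)$. The rounds from $t_i$ up to, but excluding, $t_{i+1}$ form *segment* $i$. On it $\|u_t-z_i\|\le\varepsilon$. Clearly $N\le1+P/\varepsilon$.

Finally, let $G$ be a connected graph on $\{0,\dots,N\}$ with weights $w_{ij}\ge0$. Let $D_G$ be its Laplacian with row and column $0$ deleted. With $z_0=0$, define
$$\mathcal E_G(z)=\sum_{i<j}w_{ij}\|z_i-z_j\|^2,\qquad R_G=\max_i\,(D_G^{-1})_{ii},\qquad \Delta(z)=\inf_G R_G\,\mathcal E_G(z).$$
Here $R_G$ is the largest effective resistance between a vertex and $0$. The product $R_G\mathcal E_G$ does not change when all weights are rescaled. The Cauchy–Schwarz inequality, applied to each coordinate, gives
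$$\|z_i\|^2\le R_G\,\mathcal E_G(z).\tag{2}$$
The regularizer of [19] is $\mathcal E_G$ for a weighted chain $0,1,\dots,N$.

## 3 Algorithms

Our main algorithm, the graph mixture classifier (GMC), averages over guesses of a graph and of the times at which the target advances to the next vertex. Time is counted in updates.

An *expert* $\xi$ consists of a connected graph $G$ on $\{0,\dots,N\}$ with integer weights, for any $N\ge1$, and a *schedule* $1=k_1\le\dots\le k_N$. It assigns update $k$ to the vertex $i(k)=\max\{i:k_i\le k\}$, and uses the features
$$\phi_{\xi,k}(x)=\big(K^{1/2}\mathbf 1_{i(k)}\big)\otimes x,\qquad K=D_G^{-1}/R_G .$$
Here $\mathbf 1_i$ is a standard basis vector. Since $K_{ii}\le1$, these features have norm at most one.

To define the prior, write $\xi$ as a list of positive integers: $N$, the number of edges, a triple $(i+1,j+1,w_{ij})$ for each edge, and the schedule. Let $\pi_\xi$ be the product of $1/(n(n+1))$ over the entries $n$ of the list. No list is a prefix of another, so $\sum_\xi\pi_\xi\le1$.

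> **Initialize:** $k=1$, and $\theta_\xi=0$, $q_\xi=\pi_\xi$ for every expert.
>
> **For** $t=1,2,\dots$
> - Receive $x_t$. Let $p_\xi$ be $\langle\theta_\xi,\phi_{\xi,k}(x_t)\rangle$ clipped to $[-1,1]$.
> - Predict the sign of $\hat p_t=\sum_\xi q_\xi p_\xi\big/\sum_\xi q_\xi$.
> - GMC always queries $y_t$. GMC-SS queries it with probability $a/(1+|\hat p_t|)^2$.
> - If $y_t$ was queried and the prediction was wrong, put $\ell_\xi=1-y_tp_\xi$ and update
> $$\theta_\xi\leftarrow\theta_\xi+\ell_\xi y_t\phi_{\xi,k}(x_t),\qquad q_\xi\leftarrow q_\xi e^{-\ell_\xi^2/8},\qquad k\leftarrow k+1.$$

*Figure 1: GMC and its selective sampling version GMC-SS, which has a label rate $a\in(0,1]$.*

Each expert performs a passive-aggressive type of update [7]. GMC sums over countably many experts, and we claim no efficient implementation.

Our second algorithm is efficient. Let $\sigma_j=4^{-j}\binom{2j}{j}$, so that $\sum_j\sigma_j\zeta^j=(1-\zeta)^{-1/2}$. These are the coefficients of the square root of the prefix-sum matrix, familiar from private counting [8]. If the examples misclassified so far are $(x_{(j)},y_{(j)})$ for $j<k$, the *square-root Perceptron* predicts with the weight vector
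$$\sum_{j<k}\Big(\sum_{i=1}^{j}\sigma_{j-i}\sigma_{k-i}\Big)\,y_{(j)}x_{(j)}.$$
The inner sum for $(j,k)$ is the one for $(j-1,k-1)$ plus $\sigma_{j-1}\sigma_{k-1}$. Hence the $k$th update takes $O(kd)$ time, and a prediction takes $O(d)$. Both algorithms access the instances only through inner products.

## 4 Analysis

We first state the three theorems and then prove them in turn.

**Theorem 2.** *Fix a sequence of examples. For every path $u$, every $\gamma>0$ and every $\delta\in(0,1]$, let $z_1,\dots,z_N$ be the anchors of $u$ at resolution $\delta\gamma/20$. Then GMC satisfies*
$$m\le(1+\delta)\left(\frac{\Delta(z)}{\gamma^2}+\frac{4L_\gamma(u)}{\gamma}\right)+\frac{CN}{\delta^2}\ln\frac{2N}{\delta},\tag{3}$$
*and*
$$\frac{\Delta(z)}{\gamma^2}\le M_\gamma(u)+N.\tag{4}$$
*In particular, (3) holds with $M_\gamma(u)$ in place of $\Delta(z)/\gamma^2$, after increasing $C$. GMC-SS queries at most $aT$ labels in expectation, and its expected number of mistakes is at most $1/a$ times the right side of (3).*

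**Remark 3.** The algorithm depends on none of $u,\gamma,\delta,T$. The last term of (3) is often of lower order. For a path of length $P$ it grows like $P/\gamma$ up to a logarithm, whereas the worst case of the first term is of order $BP/\gamma^2$.

The next theorem removes the additive term, at the cost of a logarithm and a constant factor in the margin. It holds in every dimension, against the benchmark of that dimension.

**Theorem 4.** *Let $2\le d\le\infty$.*

*(a) There is a deterministic algorithm, depending only on $d$, such that on every sequence in $H_d$ that is $\gamma$-separated by a path $u$,*
$$m\le C\,M\ln M,\qquad\text{where } M=M^d_{c\gamma}(u).$$

*(b) Fix $\kappa\ge1$ and any algorithm, possibly randomized. For arbitrarily large $s$ there are $\gamma>0$ and a sequence, $\gamma$-separated by a path $u$, such that $M^d_{\gamma/\kappa}(u)\le47s$, $N_\varepsilon(u)\le s$ for all $\varepsilon$, and $\mathbb E[m]\ge\frac17s\log_2s$.*

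Part (b) also shows that the term $N\ln N$ in (3) has the right order.

**Theorem 5.** *For every path $u$ and every $\gamma>0$, the square-root Perceptron satisfies, if $m\ge1$,*
$$m\le\frac{L_\gamma(u)}\gamma+\frac{\ln m+18}{\pi\gamma}\sqrt{Wm}.\tag{5}$$
*Conversely, let $A=W/\gamma^2\ge1$. Every deterministic algorithm makes at least $\pi^{-2}A\ln^2A-A-1$ mistakes on some sequence in $\ell_2$ that is $\gamma$-separated by a path of quadratic variation at most $W$. Hence the minimax number of mistakes is $(1+o(1))\pi^{-2}A\ln^2A$ as $A\to\infty$, and the square-root Perceptron attains it.*

**Remark 6.** Since $W\le B^2+2BP$, the bound (5) also implies a path-length bound, optimal up to logarithmic factors. Thus squared drift, taken over the worst subsequence, subsumes path length up to logarithms.

### 4.1 Proof of Theorem 2

We use four lemmas. The first collects two standard online inequalities, and is proved in the supplementary material. Let $\Lambda$ be the sum of $(1+|\hat p_t|)^2$ over the update rounds. It is at least the number of updates. Below, $k$ indexes updates.

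**Lemma 7.** *(a) If the mixture of Figure 1 is applied to any countable family of $[-1,1]$-valued experts with $\sum\pi_\xi\le1$, then $\Lambda\le\sum_k\ell_{\xi,k}^2+8\ln(1/\pi_\xi)$ for every $\xi$.*

*(b) If $\xi$ performs the update of Figure 1 with features $\|\phi_k\|\le1$, then for every $\theta$,*
$$\sum_k\ell_{\xi,k}^2\le\|\theta\|^2+4\sum_k\big(1-y_k\langle\theta,\phi_k\rangle\big)_+ .$$

The second lemma is the duality.

**Lemma 8.** *For any $z_1,\dots,z_N$ there are $v_1,\dots,v_N\in\ell_2$ and orthonormal $e_1,\dots,e_N$ such that, with $v_0=z_0=0$,*
$$\|v_i-v_j\|\le\|z_i-z_j\|\quad(0\le i,j\le N),\qquad\sum_{i=1}^N\langle v_i,e_i\rangle^2=\Delta(z).$$

*Proof.* Put $\mathbf 1_0=0$ and $b_{ij}=\mathbf 1_i-\mathbf 1_j$, so that $D_G=\sum_{i<j}w_{ij}b_{ij}b_{ij}^\top$. The conditions $D_G\succeq\mathbf 1_l\mathbf 1_l^\top$ for $l=1,\dots,N$, in the semidefinite order, hold exactly when $D_G$ is invertible and $R_G\le1$. By scale invariance,
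$$\Delta(z)=\inf\Big\{\sum_{i<j}w_{ij}\|z_i-z_j\|^2\ :\ w\ge0,\ \ D_G\succeq\mathbf 1_l\mathbf 1_l^\top\text{ for all }l\Big\}.$$
This semidefinite program is bounded below, and large weights make it strictly feasible. Its dual therefore has the same value and attains it. The dual maximizes $\sum_l(X_l)_{ll}$ over positive semidefinite matrices $X_1,\dots,X_N$, subject to
$$\sum_l b_{ij}^\top X_lb_{ij}\le\|z_i-z_j\|^2\qquad(0\le i<j\le N).$$

Take an optimal solution. Write $X_l$ as the Gram matrix of vectors $g_{l1},\dots,g_{lN}$, using mutually orthogonal $N$-dimensional subspaces for different $l$. Put $v_j=\sum_lg_{lj}$. The dual constraints then read $\|v_i-v_j\|^2\le\|z_i-z_j\|^2$. Let $e_l$ be a unit vector of the $l$th subspace with $g_{ll}=\|g_{ll}\|e_l$. These vectors are orthonormal, and $\langle v_l,e_l\rangle^2=(X_l)_{ll}$. ∎

The third lemma turns such a configuration into an adversary.

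**Lemma 9.** *If $v=(v_1,\dots,v_N)$ is a path in $\ell_2$ and $e_1,\dots,e_N$ are orthonormal, then $M_\gamma(v)\ge\gamma^{-2}\sum_i\langle v_i,e_i\rangle^2-N$.*

*Proof.* We may assume $\alpha_i=\langle v_i,e_i\rangle\ge0$. Put $n_i=\lfloor\alpha_i^2/\gamma^2\rfloor$. For each $i$ with $n_i\ge1$, extend $e_i$ to a subspace of dimension $n_i$. Use new directions, orthogonal to one another and to all $v_j$ and $e_j$. Choose an orthonormal basis $f_{i1},\dots,f_{in_i}$ of this subspace with $\langle f_{ij},e_i\rangle=n_i^{-1/2}$. The whole family $(f_{ij})$ is orthonormal, and $\langle v_i,f_{ij}\rangle=\alpha_i/\sqrt{n_i}\ge\gamma$.

Present the $f_{ij}$ in order of increasing $i$, each with the label $y_{ij}$ opposite to the learner's prediction. Let $O$ be the self-adjoint isometry that multiplies each $f_{ij}$ by $y_{ij}$ and fixes their orthogonal complement. Then $y_{ij}\langle Ov_i,f_{ij}\rangle\ge\gamma$. The path that repeats each $Ov_i$ for $n_i$ rounds therefore $\gamma$-separates the sequence, and it drifts no more than $v$. The learner errs $\sum_in_i$ times. ∎

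The fourth lemma finds a nearly optimal graph with a short description.

**Lemma 10.** *For $\eta\in(0,1)$ there is a connected graph $G$ with $n\le\lceil N/\eta^2\rceil$ edges and integer weights at most $\lceil4n^2/\eta^2\rceil$, such that*
$$R_G\,\mathcal E_G(z)\le\frac{(1+\eta)^5}{(1-\eta)^2}\,\Delta(z).$$

*Proof.* Start with a graph for which $R_G\mathcal E_G(z)\le(1+\eta)\Delta(z)$. If $\Delta(z)=0$, then $z=0$ by (2) and any graph will do.

Batson, Spielman and Srivastava [2, Theorem 1.1] proved that every weighted graph on $N+1$ vertices has a reweighted subgraph with at most $\lceil N/\eta^2\rceil$ edges whose Laplacian form is between $1$ and $\big(\frac{1+\eta}{1-\eta}\big)^2$ times the original form. Pass to this subgraph. The resistance does not increase, and the energy grows by at most that factor. Rescale so that $R_G=1$. Let $\mathcal E$ be the resulting energy and $n$ the number of edges.

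Next cap all weights at $n/\eta$. The energy does not increase. By Thomson's principle, the resistance between $i$ and $0$ is the minimum of $\sum_e I_e^2/w_e$ over unit flows $I$ from $i$ to $0$, and the minimizing flow has $|I_e|\le1$ [18]. Capping increases each $1/w_e$ by at most $\eta/n$, so the resistance becomes at most $1+\eta$.

Finally, round each weight up to a multiple of $\eta/(4n)$. The resistance does not increase. By (2) we have $\|z_i-z_j\|^2\le4\mathcal E$, so the energy grows by at most $\eta\mathcal E$. Multiplying all weights by $4n/\eta$ completes the proof. ∎

*Proof of Theorem 2.* The path $v$ of Lemma 8 satisfies $v\preceq u$. Thus $M_\gamma(u)\ge M_\gamma(v)$, and Lemma 9 gives (4).

We prove (3) for both versions of the algorithm together. Put $\eta=\delta/20$ and $\gamma'=(1-\eta)\gamma$, and fix a run. Consider the expert $\xi$ whose graph is given by Lemma 10, and for which $k_i-1$ is the number of updates before round $t_i$. It assigns every update in segment $i$ to vertex $i$. Since $k_i\le\Lambda+1$,
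$$\ln(1/\pi_\xi)\le C\eta^{-2}N\ln(2N/\eta)+2N\ln(\Lambda+2).$$

Let $\theta=\frac1{\gamma'}\sum_i(K^{-1/2}\mathbf 1_i)\otimes z_i$. Then
$$\|\theta\|^2=\frac{R_G\,\mathcal E_G(z)}{\gamma'^2},\qquad\langle\theta,\phi_{\xi,k}(x)\rangle=\frac{\langle z_{i(k)},x\rangle}{\gamma'}.$$
On segment $i$ we have $\|u_t-z_i\|\le\eta\gamma$, and therefore
$$\big(1-y_t\langle z_i,x_t\rangle/\gamma'\big)_+\le\big(\gamma-y_t\langle u_t,x_t\rangle\big)_+/\gamma'.$$
Lemma 7 now yields
$$\Lambda\le\frac{R_G\,\mathcal E_G(z)}{\gamma'^2}+\frac{4L_\gamma(u)}{\gamma'}+\frac{CN}{\eta^2}\ln\frac{2N}\eta+16N\ln(\Lambda+2).$$
The last term is at most $\eta(\Lambda+2)+16N\ln(16N/\eta)$. Move $\eta\Lambda$ to the left side and apply Lemma 10. The coefficients of $\Delta(z)/\gamma^2$ and $4L_\gamma(u)/\gamma$ are then at most
$$\Big(\frac{1+\eta}{1-\eta}\Big)^5\le e^{0.52\delta}\le1+\delta.$$
So on every run $\Lambda$ is at most the right side of (3).

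For GMC we have $m\le\Lambda$. For GMC-SS, a mistaken round adds $(1+|\hat p_t|)^2$ to $\Lambda$ with conditional probability $a/(1+|\hat p_t|)^2$. Hence $\mathbb E[\Lambda]=a\,\mathbb E[m]$. Each label is queried with probability at most $a$. ∎

The same proof shows that $\Delta$ characterizes the benchmark. Recall Kirszbraun's theorem [9]: a 1-Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to a 1-Lipschitz map on the whole space. If $v\preceq u$, extend $u_{\tau(t)}\mapsto v_t$ to such a map $f$, and repeat the argument with $f(z_i)$ in place of $z_i$. The energy can only decrease, so
$$\frac{\Delta(z)}{\gamma^2}-N\ \le\ M_\gamma(u)\ \le\ (1+\delta)\frac{\Delta(z)}{\gamma^2}+\frac{CN}{\delta^2}\ln\frac{2N}\delta .$$

### 4.2 Proof of Theorem 4

We use binary search on a circle. For $r\ge1$, let $o_j\in\mathbb R^2$ be the unit vector at angle $(j-\frac12)\pi/2^r$, where $1\le j\le2^r$. For $1\le l<2^r$, a unit normal $x$ to the direction $l\pi/2^r$ satisfies $\langle o_j,x\rangle=\sin\big((j-\frac12-l)\pi/2^r\big)$. The sign of this number tells whether $j>l$, and its absolute value is at least $2^{-r}$. So in $r$ rounds of binary search, each of the $2^r$ label sequences is $2^{-r}$-separated by exactly one $o_j$.

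The following lemma shows that the benchmark pays for the range and for the moves of the target. Its proof is in the supplementary material.

**Lemma 11.** *Let $d\ge2$, and suppose $\|u_t\|\ge\varepsilon$ for $1\le t\le T$. Then $M^d_\varepsilon(u)\ge\lfloor\log_2(B/\varepsilon)\rfloor$. Moreover, $M^d_{c_0\varepsilon}(u)\ge c_0(N_\varepsilon(u)-1)$ for an absolute constant $c_0\in(0,1)$.*

*Proof of part (a).* We use the compression theorem of Indyk and Wagner [13, Theorem 2.2]. For $n$ Euclidean points with distances in $[1,\Psi]$, there is a string of $O(n\log n+n\log\log\Psi)$ bits from which a fixed decoder recovers every distance within a factor of two.

An expert now consists of a number $N$, a bit string encoding a table $(\rho_{ij})_{0\le i,j\le N}$, and a schedule. Its prior is defined as before, with the string written as an integer.

The table defines the following game. Each instance comes with an index $i$, and the indices do not decrease. The labels must satisfy $y\langle v_i,x\rangle\ge8$ for some $v_1,\dots,v_N\in H_d$ with $\|v_i-v_j\|\le\rho_{ij}$, where $v_0=0$. The expert plays an optimal deterministic strategy for this game. It takes the indices from its schedule, and keeps only update rounds in its history. On illegal histories it predicts $+1$. Our algorithm mixes these $\pm1$-valued experts as in Figure 1.

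Neither the algorithm nor the claim changes if $u$ and $\gamma$ are rescaled together, so assume $\gamma=10$. Separation implies $\|u_t\|\ge10$. Let $z_1,\dots,z_N$ be the anchors at resolution $1$. Choose a maximal subset $Y$ of them with pairwise distances greater than $1$, and points $\bar z_i\in Y$ with $\|\bar z_i-z_i\|\le1$. Put $\bar z_0=0$.

The distances in $Y\cup\{0\}$ lie in $[1,2B]$. Compress this set, and append the map $i\mapsto\bar z_i$. This takes $O(N\ln2N+N\ln\ln2B)$ bits and gives a table with
$$\|\bar z_i-\bar z_j\|\le\rho_{ij}\le2\|\bar z_i-\bar z_j\|.$$
With the correct schedule, the update rounds form a legal play for this table. Indeed, take $v_i=\bar z_i$, which is within distance $2$ of $u_t$ on segment $i$.

Next we show that the game has value at most $M_3^d(u)$. Let $v_1,\dots,v_N$ witness any legal play. The map $\bar z_i\mapsto v_i/2$, for $0\le i\le N$, is well defined and 1-Lipschitz. Extend it to a 1-Lipschitz map $f:H_d\to H_d$. Then $\|f(z_i)-v_i/2\|\le1$. The vectors $f(z_i)$, taken along the indices of the play, thus separate it with margin $4-1=3$. They form a path that drifts no more than $u$, which proves the bound on the value.

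A mistake of a $\pm1$-valued expert has $\ell^2=4$. Lemma 7(a) therefore gives
$$m\le4M^d_3(u)+CN\big(\ln2N+\ln\ln2B+\ln(m+2)\big).$$
Let $M=M^d_{c_0}(u)$, which is at least $M_3^d(u)$. By Lemma 11 we have $M\ge3$, $\ln2B\le M+2$ and $N\le1+M/c_0$. Hence $m\le CM(\ln M+\ln(m+2))$, which implies $m=O(M\ln M)$. This is the claim with $c=c_0/10$. ∎

*Proof of part (b).* Put $\gamma=2^{-r}$ and $s=\lceil\kappa^2\rceil8^r$. Run $s$ binary searches in succession, with targets $o_{j_1},\dots,o_{j_s}$ drawn independently and uniformly. All $sr$ labels are independent fair signs. So for some choice of targets the algorithm makes at least $sr/2$ mistakes in expectation. For large $r$ this is at least $\frac17s\log_2s$. Let $u$ be the corresponding path. It has at most $s$ anchors at any resolution.

It remains to construct a learner that knows $u$. A path $v\preceq u$ takes a single value $v^{(j)}$, of norm at most one, on all rounds with $u_{\tau(t)}=o_j$. Use one expert for each schedule $k_1\le\dots\le k_s$, with features $\mathbf 1_{j_{i(k)}}\otimes x$. Suppose that $v$ separates with margin $\gamma/\kappa$. For the correct schedule, the vector $\theta=\frac\kappa\gamma\sum_j\mathbf 1_j\otimes v^{(j)}$ has no hinge loss, and $\|\theta\|^2\le\kappa^28^r\le s$.

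Under the prior, let the gaps $k_{i+1}-k_i$ be independent, each equal to $n\ge0$ with probability $(1-e^{-1/16})e^{-n/16}$. The correct gaps sum to at most $m$. By Lemma 7,
$$m\le s+8s\ln\frac1{1-e^{-1/16}}+\frac m2\le23.5\,s+\frac m2 .$$
Therefore $M^d_{\gamma/\kappa}(u)\le47s$. ∎

### 4.3 Proof of Theorem 5

The upper bound rests on the following estimate, proved in the supplementary material.

**Lemma 12.** *If $(u_1,\dots,u_m)$ has quadratic variation at most $W$, there are $\theta_1,\dots,\theta_m$ with $u_k=\sum_{i=1}^k\sigma_{k-i}\theta_i$ for all $k$, and $\sum_i\|\theta_i\|^2\le W(\ln m+18)/\pi$.*

*Proof of Theorem 5.* Keep only the mistaken rounds and number them $1,\dots,m$. This increases neither $W$ nor the hinge loss. The algorithm is the ordinary Perceptron with features $\phi_k=(\sigma_{k-i}x_k)_{i=1}^m$, where $\sigma_j=0$ for $j<0$. Since $\sigma_j^2\le1/(\pi j)$ for $j\ge1$,
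$$\|\phi_k\|^2\le1+\frac{1+\ln m}\pi\le\frac{\ln m+18}\pi .$$
The vector $\theta$ of Lemma 12 satisfies $\langle\theta,\phi_k\rangle=\langle u_k,x_k\rangle$. Every round is a mistake, so $\|\sum_ky_k\phi_k\|^2\le\sum_k\|\phi_k\|^2$. Consequently
$$\gamma m-L_\gamma(u)\le\Big\langle\theta,\sum_ky_k\phi_k\Big\rangle\le\frac{\ln m+18}{\pi}\sqrt{Wm},$$
which is (5). In the separable case this reads $m\le\pi^{-2}A(\ln m+18)^2$, and so $m\le(1+o(1))\pi^{-2}A\ln^2A$.

For the lower bound we use the Hilbert matrix, as in the classical proof that the Menshov–Rademacher inequality is sharp [16]. Define $b_j\in\ell_2(\mathbb Z)$ by
$$b_j(i)=\frac1{\pi(i-j+\frac12)}.$$
These are unit vectors because $\sum_{i\in\mathbb Z}(i+\frac12)^{-2}=\pi^2$. They are orthogonal, because their inner products telescope after expansion in partial fractions.

Let $n=\lfloor\pi^{-2}A\ln^2A\rfloor$. We may assume $n\ge A$, since otherwise the claimed bound is negative. For integers $A\le k\le n$ put $u_k=\sqrt{W/n}\sum_{j=1}^kb_j$. This path has orthogonal increments and quadratic variation $W$. Also,
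$$\langle u_k,\mathbf 1_k\rangle=\frac{\sqrt{W/n}}\pi\sum_{h=0}^{k-1}\frac1{h+\frac12}\ge\frac{\sqrt{W/n}}{\pi}\ln A\ge\gamma .$$
Present the instances $\mathbf 1_k$ in order, with labels opposite to the predictions. Flipping the signs of the negatively labeled coordinates in every $u_k$ gives a $\gamma$-separating path with the same quadratic variation. The learner errs at least $n-A$ times. ∎

### 4.4 Path length and recurrence

We end with an explicit consequence of Theorem 2. Let $P^*\le P$ be the length of the shortest polygonal line that visits $u_1,\dots,u_T$ *in any order*.

**Corollary 13.** *For all $u$, $\gamma>0$ and $\delta\in(0,1]$, with $\bar N=1+20P/(\delta\gamma)$, GMC satisfies*
$$m\le(1+\delta)\left(\frac{B(B+P^*)}{\gamma^2}+\frac{4L_\gamma(u)}\gamma\right)+\frac{C\bar N}{\delta^2}\ln\frac{2\bar N}\delta .$$
*For fixed budgets $B$ and $P$, the minimax number of mistakes of deterministic algorithms on $\gamma$-separated sequences in $\ell_2$ is $(1+o(1))B(B+P)/\gamma^2$ as $\gamma\to0$. GMC attains it.*

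*Proof.* The value $\Delta(z)$ does not depend on the order of the anchors, so order them along the shortest line. Take $v_j$ and $e_i$ from Lemma 8. For each $i$,
$$2\langle v_i,e_i\rangle^2\le\langle v_1,e_i\rangle^2+\langle v_N,e_i\rangle^2+\sum_{j=1}^{N-1}\big|\langle v_{j+1}-v_j,e_i\rangle\langle v_{j+1}+v_j,e_i\rangle\big|.$$
Sum over $i$, and apply the Cauchy–Schwarz and Bessel inequalities. This gives $2\Delta(z)\le2B^2+2BP^*$, and (3) proves the first claim. The choice $\delta=\gamma^{1/4}$ gives the asymptotic upper bound.

For the lower bound define $v_1,\dots,v_n\in\mathbb R^n$ by $v_j(i)=\alpha_i\lambda^{|i-j|}$, where $0<\lambda\le1$ and
$$\alpha_1^2=\alpha_n^2=\frac{B^2}{1+\lambda^2},\qquad\alpha_i^2=B^2\,\frac{1-\lambda^2}{1+\lambda^2}\quad(1<i<n).$$
Summing geometric series gives $\|v_j\|=B$ and $\|v_{j+1}-v_j\|^2=2B^2(1-\lambda)^2/(1+\lambda^2)$. For large $n$, choose $\lambda$ so that the path has length $P$. As $n\to\infty$ we have $\lambda\to1$, and
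$$\sum_i\alpha_i^2=B^2+BP\,\frac{1+\lambda}{\sqrt{2(1+\lambda^2)}}\longrightarrow B(B+P).$$
Apply Lemma 9 with $e_i=\mathbf 1_i$. Let $\gamma\to0$, and then $n\to\infty$. ∎

Thus new ground costs $B/\gamma^2$ mistakes per unit length, while ground already covered costs only $1/\gamma$, up to a logarithm. For example, let a unit-norm target sweep $1/\gamma$ times back and forth along a curve whose length and diameter are of order one. Bounds in terms of $P$ or $W$ are of order $\gamma^{-3}$ or more. So is the bound obtained by treating the curve as a pool of $1/\gamma$ unrelated vectors. GMC makes $O(\gamma^{-2}\ln(1/\gamma))$ mistakes.

## 5 Conclusions

A learner does not need to know how much the target drifts, or in what sense. One algorithm matches every mistake bound stated through a monotone measure of drift, up to a constant in the margin and a logarithm that cannot be removed. In the dimension-free setting the optimal leading term is a resistance times an energy, and GMC attains it with constant $1+\delta$.

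Our optimality statements concern separable sequences and worst-case instances in the unit ball. They do not cover data-dependent second-order bounds, or measures that are not monotone, such as the rank of the path. We also do not claim that GMC-SS uses the fewest possible labels. The main open question is how close a polynomial-time algorithm can come to the benchmark. Recent conditional hardness results for recurring comparators in online convex optimization [1] suggest that a gap may remain.

## A Supplementary material

### A.1 Proof of Lemma 7

(a) The function $p\mapsto e^{-(1-yp)^2/8}$ is concave on $[-1,1]$, and on an update round $1-y_t\hat p_t=1+|\hat p_t|$. By Jensen's inequality, each update multiplies $\sum_\xi q_\xi$ by at most $e^{-(1+|\hat p_t|)^2/8}$. Hence $\pi_\xi e^{-\sum_k\ell_{\xi,k}^2/8}\le e^{-\Lambda/8}$.

(b) Consider an update $\theta_\xi'=\theta_\xi+\ell y\phi$, and put $h=(1-y\langle\theta,\phi\rangle)_+$. If $\ell>0$, the clipping rule gives $y\langle\theta_\xi,\phi\rangle\le1-\ell$. Using $\ell\le2$,
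$$\|\theta_\xi-\theta\|^2-\|\theta'_\xi-\theta\|^2=2\ell y\langle\theta-\theta_\xi,\phi\rangle-\ell^2\|\phi\|^2\ge2\ell(\ell-h)-\ell^2\ge\ell^2-4h.$$
The resulting inequality is trivial for $\ell=0$. Summing over the updates proves the claim. ∎

### A.2 Proof of Lemma 11

Every constant path of norm $B$ drifts no more than $u$. Binary search with targets $Bo_j$ and $r=\lfloor\log_2(B/\varepsilon)\rfloor$ thus forces $r$ mistakes at margin $\varepsilon$. This proves the first claim.

For the second, identify the span of the anchors with $\mathbb R^n$, where $n\le d$ is finite. Independently draw a uniformly random orthonormal basis $g_1,\dots,g_n$, scales $s_j$ uniform in $[0,1]$, and phases $\beta_j$ uniform in $[0,2\pi]$. Define
$$F(z)_j=\frac\varepsilon{\sqrt n}\sin\Big(\frac{s_j\sqrt n\,\langle g_j,z\rangle}\varepsilon+\beta_j\Big).$$
The map $F$ is 1-Lipschitz, and $\|F(z_i)\|\le\varepsilon\le\|z_i\|$. So any sequence of vectors $F(z_i)$ with nondecreasing indices drifts no more than $u$.

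Fix $i\ge2$. Call coordinate $j$ *good* if the sines at $z_{i-1}$ and $z_i$ have opposite signs and absolute values at least $1/17$. We bound the probability of this event in three steps.

- The variable $X=\sqrt n\langle g_j,z_i-z_{i-1}\rangle/\|z_i-z_{i-1}\|$ has $\mathbb EX^2=1$ and $\mathbb EX^4\le3$. By the Paley–Zygmund inequality, $|X|\ge1/2$ with probability at least $3/16$.
- On that event the two arguments of the sine differ by $s_j\alpha$ with $|\alpha|\ge1/2$, because $\|z_i-z_{i-1}\|>\varepsilon$. With probability at least $1/2$ over $s_j$, this difference is at distance at least $1/4$ from $2\pi\mathbb Z$.
- Reduce the difference modulo $2\pi$ to a number $\psi$ with $1/4\le|\psi|\le\pi$. With probability $1/(16\pi)$ over $\beta_j$, the first argument is within $1/16$ of $-\psi/2$ modulo $2\pi$. The coordinate is then good, since $\sin(1/16)\ge1/17$.

Each coordinate is therefore good with probability at least $p_0=3/(512\pi)$. It follows that with probability at least $p_0/2$ there are at least $p_0n/2$ good coordinates. In that case the vector
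$$x_i=n^{-1/2}\sum_{j\text{ good}}\operatorname{sign}(F(z_i)_j)\,\mathbf 1_j$$
has norm at most one and, with $c_0=p_0/34$, satisfies
$$\langle F(z_i),x_i\rangle\ge c_0\varepsilon,\qquad\langle F(z_{i-1}),x_i\rangle\le-c_0\varepsilon .$$

By linearity of expectation, some $F$ has this property for at least $p_0(N-1)/2$ indices $i$. Present the corresponding $x_i$ in increasing order. Any labeling is $c_0\varepsilon$-separated by using $F(z_i)$ for a positive label and $F(z_{i-1})$ for a negative one. The indices used do not decrease, so this path drifts no more than $u$. The adversary can thus force a mistake on every one of these rounds. ∎

### A.3 Proof of Lemma 12

Extend the path to $\mathbb Z$ by $u_j=0$ for $j\le0$ and $u_j=u_m$ for $j\ge m$. Put
$$r_j=\min\{1,(j-m)_+/m\},\qquad\tilde u_j=u_j-r_ju_m .$$
Then $\tilde u$ agrees with $u$ on $\{1,\dots,m\}$, is supported in $\{1,\dots,2m\}$, and satisfies $\|\tilde u_j\|^2\le W$. Define $\theta$ by
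$$\sum_{i\ge1}\theta_i\zeta^i=(1-\zeta)^{1/2}\sum_{j\ge1}\tilde u_j\zeta^j .$$
Multiplying by $(1-\zeta)^{-1/2}$ gives the required representation of $u_k$.

The Fourier series of $|\sin(\omega/2)|$ can be written as
$$|1-e^{\mathrm i\omega}|=\frac1\pi\sum_{h\ge1}\frac{|1-e^{\mathrm ih\omega}|^2}{h^2-\frac14}.$$
By Parseval's identity,
$$\sum_{i\ge1}\|\theta_i\|^2=\frac1\pi\sum_{h\ge1}\frac{S(h)}{h^2-\frac14},\qquad\text{where } S(h)=\sum_{j\in\mathbb Z}\|\tilde u_{j+h}-\tilde u_j\|^2 .$$

Splitting into residue classes modulo $h$ gives $\sum_j\|u_{j+h}-u_j\|^2\le hW$. The triangle inequality gives $\sum_j(r_{j+h}-r_j)^2\le h^2/m$. Hence, for $h\le m$,
$$S(h)\le hW\big(1+\sqrt{h/m}\big)^2\le hW\big(1+3\sqrt{h/m}\big).$$
For $h>m$ we use $S(h)\le4\sum_j\|\tilde u_j\|^2\le8mW$. Finally,
$$\sum_{h\le m}\frac h{h^2-\frac14}\le\ln m+\frac32,\qquad\sum_{h\le m}\frac{3h\sqrt{h/m}}{h^2-\frac14}\le\sum_{h\le m}\frac4{\sqrt{hm}}\le8,\qquad\sum_{h>m}\frac{8m}{h^2-\frac14}\le8 .$$
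Adding the three bounds gives $\sum_i\|\theta_i\|^2\le W(\ln m+18)/\pi$. ∎
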